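\documentclass[10pt, journal, twocolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amsfonts, amssymb}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{Assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{A Short, Elementary Proof of Parameter Free Outlier Identification for Robust PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Robust PCA in the column outlier model asks for a low dimensional subspace when some of the data points do not belong to it. The ROMA algorithm of Menon and Kalyani discards a point if its acute angle with every other point exceeds an explicit threshold. Their main theorem says that all outliers are discarded with probability greater than $1-\alpha$, and their argument rests on an extreme value limit law for random angles. We give a short proof which a) keeps the same threshold and the same probability, b) holds for every sample size and dimension, and c) uses only the area of a spherical cap, the birthday argument and two calculus inequalities. The proof also allows arbitrary inliers, provided that they are independent of the outliers.
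\end{abstract}

\section{Introduction}
A few grossly corrupted points can change the output of Principal Component Analysis (PCA) completely. In the column outlier model \cite{xu}, each column of the data matrix is either an inlier, which lies in an unknown low dimensional subspace, or an outlier. One can then find and delete the outliers, and apply ordinary PCA to what remains. Menon and Kalyani \cite{mk18} proposed an algorithm for this task, Removal of Outliers using Minimum Angle (ROMA), which needs neither the dimension of the subspace nor the number of outliers. Its main guarantee is \cite[Theorem 1]{mk18}. The purpose of this paper is to prove that theorem from first principles in a few lines.

\subsection{Related work}
ROMA was inspired by Coherence Pursuit \cite{ra}, which ranks points by their inner products with the rest of the data. Earlier, Heckel and B\"olcskei \cite{hb} detected outliers by thresholding the largest absolute inner product. This is equivalent to thresholding the smallest acute angle, but their threshold differs from that of ROMA. The sequel \cite{mk19} to \cite{mk18} also uses a different threshold, which it analyzes by a union bound and a Gaussian approximation.

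The only argument we know for the theorem considered here is the original one in \cite{mk18}. It has four stages. The smallest acute angle is first expressed through the smallest and the largest ordinary angle. Each of these is handled by the limit law of Cai, Fan and Jiang \cite[Theorem 2]{cfj}, whose proof uses Poisson approximation. The limit law is then turned into a finite sample inequality. Finally, that inequality is transferred from uniformly distributed points to a mixture of inliers and outliers.

The third stage has a gap. Remark 1 of \cite{mk18} asserts that the smallest angle among $p$ uniform points on the unit sphere of $\mathbb{R}^n$ satisfies
\begin{equation*}
\mathbb{P}(\theta^p_{min}\le x)\le 1-e^{-Kp^2x^{n-1}},\qquad 0\le x\le\pi,
\end{equation*}
where $K$ depends only on $n$. Its justification lets the number of points tend to infinity with $x$ fixed, which for $x>0$ gives only the upper bound $1$. Indeed, the inequality fails at $x=\pi$. The theorem itself is correct, and the proof below uses none of the four stages.

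The work closest in method is that of Brauchart, Reznikov, Saff, Sloan, Wang and Womersley \cite[Proposition 3.5]{brs}. For $N$ independent uniform points, they bound the probability that all pairwise angles are at least $\varepsilon$ from below by
\begin{equation}\label{ebirthday}
\prod_{k=1}^{N-1}\big(1-kA(\varepsilon)\big),
\end{equation}
where $A(\varepsilon)$ is the normalized area of a cap of radius $\varepsilon$ and $\binom N2A(\varepsilon)\le1$. This is the product from the classical birthday problem. It also appears in the appendix of \cite{bsr}, and the underlying one step estimate is used in \cite{perkins}. In \cite{brs} the product is then bounded below by $1-\binom N2\kappa\,\varepsilon^{n-1}$, where $\kappa\,\varepsilon^{n-1}$ is the standard upper bound on $A(\varepsilon)$. We claim no novelty for the birthday argument or for the cap bound, and we prove both in the form we need.

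\subsection{Motivation and proposed approach}
The threshold of ROMA contains gamma functions and a logarithm, which in \cite{mk18} come from the limit law. Both can be handled directly. The gamma functions cancel against the area of a cap. The logarithm makes the threshold slightly too large for a union bound, or for a linear bound on (\ref{ebirthday}), but a quadratic bound is enough. The contributions are the following.
\begin{itemize}
\item[i] We list the inliers first and reveal the outliers one at a time. The birthday argument then applies to the mixed data, and the distribution of the inliers plays no role.
\item[ii] We bound the resulting product by a perfect square which exceeds $1-\alpha$. This gives \cite[Theorem 1]{mk18} with its exact constant.
\item[iii] We read off from the same proof a stronger guarantee, which allows arbitrary inliers and improves as the outlier fraction decreases.
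\end{itemize}

\section{Problem setup and notations}
Let $n\ge2$ and $N\ge2$. The data are nonzero vectors $\mathbf{m}_1,\dots,\mathbf{m}_N\in\mathbb{R}^n$, and $\mathbf{x}_i=\mathbf{m}_i/\|\mathbf{m}_i\|_2$ are the corresponding points of the unit sphere $\mathbb{S}^{n-1}$. The indices are partitioned into a fixed set $\mathcal{I}$ of inliers and a fixed set $\mathcal{O}$ of outliers. Write $N_{\mathcal{I}}=|\mathcal{I}|$ and $\gamma=|\mathcal{O}|/N$. The model is that of \cite{mk18}, with the independence used there written out.

\begin{Assumption}\label{amain}
The inliers are uniform on $\mathcal{U}\cap\mathbb{S}^{n-1}$, where $\mathcal{U}$ is a uniformly random subspace of dimension $r$. The outliers are uniform on $\mathbb{S}^{n-1}$, and are drawn independently of one another and of the inliers.
\end{Assumption}

\begin{definition}
The acute angle of a pair of points and the score of a point are
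\begin{equation*}
\phi_{ij}=\arccos|\mathbf{x}_i^T\mathbf{x}_j|,\qquad q_i=\min_{j\ne i}\phi_{ij}.
\end{equation*}
\end{definition}

\begin{definition}[OIP($\alpha$), from \cite{mk18}]
An algorithm that outputs an estimate $\hat{\mathcal{O}}$ of the outlier set has the Outlier Identification Property OIP($\alpha$) if $\mathbb{P}(\mathcal{O}\subseteq\hat{\mathcal{O}})\ge1-\alpha$.
\end{definition}

\textbf{Other Notations}: The uniform probability measure on $\mathbb{S}^{n-1}$ is $\mu$, and logarithms are natural. We fix $0<\alpha<1$ and put
\begin{equation}\label{ebeta}
\beta=\log\frac{1}{1-\frac{\alpha}{2}}.
\end{equation}
Thus $0<\beta<\log2<1$ and $2e^{-\beta}-1=1-\alpha$.

\section{Algorithm and features}
ROMA \cite{mk18} computes all the scores and returns $\hat{\mathcal{O}}=\{i: q_i>\zeta\}$, where
\begin{equation}\label{eth}
\zeta=\Bigg[\frac{4\sqrt{\pi}\;\Gamma(\frac{n+1}{2})\,\log\big(\frac{1}{1-\alpha/2}\big)}{N^2\,\Gamma(\frac n2)}\Bigg]^{\frac1{n-1}}.
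\end{equation}
The algorithm is parameter free in the sense that $\zeta$ involves neither $r$ nor $\gamma$. For $\mathbf{u}\in\mathbb{S}^{n-1}$, let
\begin{equation*}
B(\mathbf{u})=\{\mathbf{x}\in\mathbb{S}^{n-1}:\arccos|\mathbf{u}^T\mathbf{x}|\le\zeta\},
\end{equation*}
which is the union of two caps centered at $\pm\mathbf{u}$. An outlier $\mathbf{x}_i$ is missed exactly when it lies in $B(\mathbf{x}_j)$ for some $j\neq i$.

\section{Theoretical Analysis of ROMA}
This section has three aims:
\begin{itemize}
\item[i] to explain why a union bound does not prove the theorem,
\item[ii] to prove the theorem,
\item[iii] to record what else the proof gives, including the case of noisy data.
\end{itemize}
The whole proof consists of the next lemma and Section \ref{ssmain}.

\begin{lemma}\label{lcap}
For every $\mathbf{u}\in\mathbb{S}^{n-1}$, we have $\mu(B(\mathbf{u}))\le4\beta/N^2$.
\end{lemma}
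\begin{proof}
Use $\sin\theta\le\theta$ in the integral for the area of a cap. The computation is written out in the Appendix.
\end{proof}

\subsection{Why is a union bound not enough?}
The number of unordered pairs that contain an outlier is
\begin{equation}\label{epairs}
\sum_{k=N_{\mathcal{I}}}^{N-1}k=\frac{\gamma(2-\gamma)N^2-\gamma N}{2}.
\end{equation}
Each such pair has $\phi_{ij}\le\zeta$ with probability $\mu(B(\mathbf{u}))$. Fix $n$ and $\gamma$, and let $N\to\infty$. Then $\zeta\to0$, so Lemma \ref{lcap} is asymptotically an equality, and the sum of these probabilities tends to $2\beta\gamma(2-\gamma)$. Since $2\beta>\alpha$, this exceeds $\alpha$ when $\gamma$ is close to $1$. For $\alpha=0.05$ and $\gamma=0.95$ it is about $0.0505$. Hence a union bound over pairs cannot give the full statement, even with exact cap areas.

\subsection{The threshold lower bounds all outlier scores}\label{ssmain}
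\begin{theorem}[Theorem 1 of \cite{mk18}]\label{tmain}
Let Assumption \ref{amain} hold and let $\zeta$ be given by (\ref{eth}). Then
\begin{equation*}
\mathbb{P}\big(q_i>\zeta\ \text{ for all } i\in\mathcal{O}\big)>1-\alpha .
\end{equation*}
\end{theorem}
\begin{proof}
Number the points so that the inliers come first. Let $E_k$ be the event that $\phi_{ij}>\zeta$ for every pair $i<j\le k$ that contains an outlier. Then $\mathbb{P}(E_{N_{\mathcal{I}}})=1$, and $E_N$ is the event in the theorem.

Let $N_{\mathcal{I}}\le k<N$. The event $E_{k+1}$ occurs when $E_k$ occurs and the outlier $\mathbf{x}_{k+1}$ avoids $B(\mathbf{x}_1)\cup\dots\cup B(\mathbf{x}_k)$. By Lemma \ref{lcap}, this union has measure at most $4k\beta/N^2$. The points $\mathbf{x}_1,\dots,\mathbf{x}_k$ determine $E_k$, and $\mathbf{x}_{k+1}$ is uniform and independent of them. Conditioning on these points gives
\begin{equation}\label{estep}
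\begin{aligned}
\mathbb{P}(E_{k+1})&\ge\Big(1-\frac{4k}{N^2}\,\beta\Big)\,\mathbb{P}(E_k)\\
&\ge(1-\beta)^{4k/N^2}\,\mathbb{P}(E_k).
\end{aligned}
\end{equation}
The second line is Bernoulli's inequality, $1-t\beta\ge(1-\beta)^t$ for $0\le t\le1$. It applies because $4k\le4(N-1)\le N^2$.

The exponents in (\ref{estep}) add up to at most $\sum_{k=0}^{N-1}4k/N^2<2$. Since $e^{-\beta}<1-\beta+\beta^2/2$, we conclude that
\begin{equation}\label{efinal}
\mathbb{P}(E_N)\ge(1-\beta)^2>2e^{-\beta}-1=1-\alpha,
\end{equation}
as claimed.
\end{proof}

\subsection{Algorithm properties and guarantees}
Theorem \ref{tmain} says that ROMA has OIP($\alpha$). Its proof gives more.

\begin{corollary}\label{cgeneral}
Let the inliers have any joint distribution on $\mathbb{S}^{n-1}$, and let the outliers be as in Assumption \ref{amain}. Then the output of ROMA satisfies
\begin{equation*}
\mathbb{P}(\mathcal{O}\subseteq\hat{\mathcal{O}})\ge(1-\alpha)^{\gamma(2-\gamma)}\ge1-\alpha .
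\end{equation*}
\end{corollary}
\begin{proof}
The event $\mathcal{O}\subseteq\hat{\mathcal{O}}$ is $E_N$, and the derivation of (\ref{estep}) did not use the distribution of the inliers. By (\ref{epairs}), the exponents in (\ref{estep}) add up to at most $2\gamma(2-\gamma)$. Now use $(1-\beta)^2>1-\alpha$ from (\ref{efinal}), and $\gamma(2-\gamma)\le1$.
\end{proof}

In particular, the inliers may be deterministic, clustered, or drawn from a union of subspaces.

\subsection{Impact of noise on the guarantee}
It is observed in \cite{mk18} that Gaussian noise does not affect outlier identification. Corollary \ref{cgeneral} yields the following precise form of this observation.

\begin{remark}
Suppose that the outlier columns $\mathbf{m}_i$ have rotation invariant distributions, and are drawn independently of one another and of the inlier columns. Add independent $\mathcal{N}(0,\sigma^2\mathbf{I}_n)$ noise to every column. Then ROMA has OIP($\alpha$) for every $\sigma>0$.
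\end{remark}

Indeed, the noisy columns are almost surely nonzero. Each noisy outlier is still rotation invariant, so it is uniform on $\mathbb{S}^{n-1}$ after normalization. The required independence is preserved, and Corollary \ref{cgeneral} does not need the noisy inliers to lie in a subspace.

\section{Conclusion}
The outlier identification theorem of \cite{mk18} holds exactly as stated, for all $n,N\ge2$, and needs no limit theorem. Each point excludes at most a fraction $4\beta/N^2$ of the sphere. Placing the outliers one at a time therefore succeeds with probability at least $(1-\beta)^2$, which is greater than $1-\alpha$. The subspace model matters only for the separate question of how many inliers ROMA retains, which we have not considered.

\appendix[Proof of Lemma \ref{lcap}]
The unit sphere of $\mathbb{R}^m$ has area $s_m=2\pi^{m/2}/\Gamma(\frac m2)$, including $s_1=2$. The points of $\mathbb{S}^{n-1}$ at angle $\theta$ from $\mathbf{u}$ form a sphere of radius $\sin\theta$ and area $s_{n-1}(\sin\theta)^{n-2}$. Counting both caps and using $\sin\theta\le\theta$,
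\begin{align*}
\mu(B(\mathbf{u}))&=\frac{2s_{n-1}}{s_n}\int_0^{\min(\zeta,\pi/2)}(\sin\theta)^{n-2}\,d\theta\\
&\le\frac{2\,\Gamma(\frac n2)}{\sqrt\pi\,\Gamma(\frac{n-1}2)}\cdot\frac{\zeta^{n-1}}{n-1}\\
&=\frac{\Gamma(\frac n2)}{\sqrt\pi\,\Gamma(\frac{n+1}2)}\,\zeta^{n-1}=\frac{4\beta}{N^2}.
\end{align*}
The last line uses $\Gamma(\frac{n+1}2)=\frac{n-1}2\Gamma(\frac{n-1}2)$ and then the definitions (\ref{ebeta}) and (\ref{eth}). \hfill$\square$

\begin{thebibliography}{9}

\bibitem{xu}
H.~Xu, C.~Caramanis, and S.~Sanghavi, ``Robust PCA via outlier pursuit,'' in \emph{Advances in Neural Information Processing Systems}, 2010.

\bibitem{mk18}
V.~Menon and S.~Kalyani, ``Fast, parameter free outlier identification for robust PCA,'' arXiv:1804.04791, 2018.

\bibitem{ra}
M.~Rahmani and G.~K. Atia, ``Coherence pursuit: Fast, simple, and robust principal component analysis,'' \emph{IEEE Trans. Signal Process.}, vol.~65, 2017.

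\bibitem{hb}
R.~Heckel and H.~B\"olcskei, ``Robust subspace clustering via thresholding,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, 2015, arXiv:1307.4891. See also arXiv:1303.3716, Theorem 4.

\bibitem{mk19}
V.~Menon and S.~Kalyani, ``Structured and unstructured outlier identification for robust PCA: A fast parameter free algorithm,'' \emph{IEEE Trans. Signal Process.}, vol.~67, 2019. We refer to the preprint arXiv:1809.04445.

\bibitem{cfj}
T.~Cai, J.~Fan, and T.~Jiang, ``Distributions of angles in random packing on spheres,'' \emph{J. Mach. Learn. Res.}, vol.~14, pp.~1837--1864, 2013.

\bibitem{brs}
J.~S. Brauchart, A.~B. Reznikov, E.~B. Saff, I.~H. Sloan, Y.~G. Wang, and R.~S. Womersley, ``Random point sets on the sphere---hole radii, covering, and separation,'' \emph{Exp. Math.}, vol.~27, 2018. Numbering follows arXiv:1512.07470.

\bibitem{bsr}
J.~Bourgain, P.~Sarnak, and Z.~Rudnick, ``Local statistics of lattice points on the sphere,'' arXiv:1204.0134, 2012.

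\bibitem{perkins}
W.~Perkins, ``Birthday inequalities, repulsion, and hard spheres,'' arXiv:1506.02700, 2015.

\end{thebibliography}
\end{document}
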